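\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\thealgorithm}{A}

\title{A Tree Search Proof of High-Dimensional\\ Sparse Fourier Recovery from Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The main theorem of Choi, Christlieb and Wang (2019) \cite{CCW19} concerns signals with $s$ Fourier modes in $[-N/2,N/2)^d\cap\Z^d$, sampled with Gaussian noise of variance $\sigma^2=\mathcal{O}(s)$. It asserts exact recovery of the frequencies and coefficient errors $\mathcal{O}(\sigma/\sqrt{s})$, with $\Theta(sd\log s\log N)$ runtime and $\Theta(sd\log N)$ samples on average. We give a short, self-contained proof of these guarantees for every $d\ge2$, with failure probability at most $N^{-d}$. To do so we replace the original algorithm by a best-first search among residue classes, stopped by least squares. The proof needs no phase estimation, collision test or subtraction of recovered modes, and it excludes no configuration of frequencies.
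\end{abstract}

\section{Introduction}\label{sec:intro}

A signal with few Fourier modes is described by far fewer numbers than its bandwidth suggests. Sparse Fourier algorithms aim to find those modes at a cost governed by their number $s$. The saving matters most in high dimensions, where a bandwidth $N$ in each of $d$ variables leaves $N^d$ possible frequencies.

In one dimension, sublinear algorithms based on random dilations and filters were developed in \cite{GGIMS,HIKP}. The phase-shift algorithm of \cite{LWC} has average runtime $\Theta(s\log s)$ on noiseless random signals, and \cite{CLW} adapts it to noise by correcting phases on a sequence of scales. For random supports and Gaussian noise, \cite{PR} uses $\mathcal{O}(s\log^3N)$ samples and $\mathcal{O}(s\log^4N)$ time.

In two dimensions, \cite{GHIKPS} treats noisy random signals with $s=\Theta(N)$ using $\mathcal{O}(s\log N)$ samples and $\mathcal{O}(s\log^2N)$ time. For general $d$, the recent algorithm of \cite{CL} handles arbitrary signals on dyadic grids with $\mathcal{O}(sd\log s\log N)$ samples, in time polynomial in $sd\log N$. The phase-shift method was carried to general $d$ in \cite{CCW16}, and then to noisy samples in \cite{CCW19}. Theorem 2 of \cite{CCW19}, summarized in the abstract, is our subject. Its proof, the only one known to us, rests on three earlier papers. It uses the multiscale theorem and phase error estimates of \cite{CLW}, the projections and collision tests of \cite{CCW16}, and the analysis of repeated subtraction in \cite{LWC}, which involves an occupancy Markov chain and Karp's theorem on probabilistic recurrences.

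In this paper we prove the same guarantees without these ingredients. We sort the frequencies into bins modulo a power of two and let them collide. Inside each bin, a search guided by noisy yes-or-no tests produces the frequencies one at a time, and a least-squares residual tells us when the bin is exhausted. A bin with $k$ frequencies costs an extra factor $k^4$, which is harmless because such bins occur with frequency at most $1/k!$. Since nothing is subtracted from the samples, errors do not propagate. The only tools are the inequalities of Markov, Hoeffding and Paley--Zygmund and the volume bound for nets of a sphere.

The individual ideas are known. Searching a tree of frequency classes goes back to \cite{GL,KM}. The closest work is \cite{CL}, which combines such a tree with tests at random base points, an error-tolerant traversal, leaf verification and least-squares residuals. Noisy labels on a splitting tree, with extra tests at the leaves, appear in group testing \cite{PST}. Our search and its analysis adapt the stack algorithm for sequential decoding \cite{Zig,Jel}. We also borrow random odd dilations from \cite{HIKP}, randomly shifted bins from \cite{PR}, the classical fourth-moment bound for sets with few repeated differences \cite{Rudin}, and the net argument for smallest singular values \cite{LPRT}. What we need from these sources is proved below.

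Three points fix the scope of the result.
\begin{itemize}
\item The theorem in \cite{CCW19} has no failure probability, and one must be added. Gaussian densities are positive, so an output that has positive probability for one signal has positive probability for every signal. Moreover, the proof there treats each noise term as bounded by a constant times its standard deviation, whereas the largest of $s$ independent terms is larger by a factor of order $\sqrt{\log s}$. We obtain the stated bounds for all modes at once, with no logarithmic loss. We do so for Algorithm \ref{alg:main} below, and assert nothing about the pseudocode of \cite{CCW19}.
\item As in \cite{CCW19}, we may sample anywhere, and a sample of the unwrapped signal or an arithmetic operation has unit cost. So does a random draw. We use the full unwrapping of \cite{CCW16}, under which a frequency is an integer of about $d\log_2N$ bits. We make no claim about bit complexity or practical speed.
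\item The complexity bound uses $N^d\ge s^2$. The hypothesis $N>5s$ of \cite{CCW19} gives this whenever $d\ge2$. In the one-dimensional range $d=1$, $N<s^2$, which belongs to the setting of \cite{CLW}, we prove correctness but not the complexity bound.
\end{itemize}

Section \ref{sec:pre} sets up notation and the noise model. Section \ref{sec:tree} describes and analyzes the search. Section \ref{sec:alg} gives the algorithm and proves the main result, Theorem \ref{thm:main}, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Review}

Write $e(t)=e^{2\pi it}$, let $\|t\|_\Z$ be the distance from $t$ to $\Z$, and let $\|\cdot\|$ be the Euclidean norm. Throughout, $N>5s$ and $n=N^d$. The signal is
\[
f(\vect{x})=\sum_{j=1}^s a_j\,e(\vect{w}_j\cdot\vect{x}),
\]
with distinct $\vect{w}_j\in[-N/2,N/2)^d\cap\Z^d$. As in \cite{CCW19}, a lower bound $a_{\min}>0$ for the $|a_j|$ is given. Dividing the samples by it, we assume $|a_j|\ge1$. A \emph{random signal} has a uniformly random set of $s$ frequencies and coefficients on the unit circle, with $a_{\min}=1$.

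The map $\vect{w}\mapsto w_1+Nw_2+\dots+N^{d-1}w_d$ is a bijection from the frequency cube onto a set $I$ of $n$ consecutive integers, and it can be inverted in $\mathcal{O}(d)$ operations. It therefore suffices to recover the unwrapped signal
\[
h(t):=f(t,Nt,\dots,N^{d-1}t)=\sum_{w\in S}a_w\,e(wt),\qquad S\subset I,\quad |S|=s.
\]

Let $p\ge2s$ be a power of two and put $L=\lceil\log_2(np)\rceil$. For a residue $b$ modulo $p$, let $S_b=\{w\in S: w\equiv b \pmod p\}$ and $k_b=|S_b|$. We call $p$ \emph{good} if
\begin{itemize}
\item[(G1)] no $S_b$ contains four distinct elements with $w_1-w_2=w_3-w_4$, and
\item[(G2)] $\sum_b k_b!\le2p$.
\end{itemize}
Every $p\ge n$ is good, since then all $k_b\le1$. Condition (G1) keeps the modes in a bin from cancelling too often.

\begin{lemma}\label{lem:small}
Let $p$ be good, let $\psi(x)=\sum_{w\in S_b}c_w\,e(wx)$, and let $x$ be uniform in $[0,1)$. Then $\Prob\big(|\psi(x)|\ge\|c\|/2\big)\ge3/16$.
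\end{lemma}

\begin{proof}
The pairs in $S_b$ with a given nonzero difference are the edges of a union of disjoint paths. Any three such edges include two disjoint ones, so by (G1) there are at most two. Parseval's identity for $|\psi|^2$ and the Cauchy--Schwarz inequality give
\[
\E|\psi|^4\le\|c\|^4+2\sum_{w\ne w'}|c_w|^2|c_{w'}|^2\le3\|c\|^4 .
\]
Since $\E|\psi|^2=\|c\|^2$, the Paley--Zygmund inequality bounds the probability below by $(3/4)^2/3$.
\end{proof}

\subsection{Noise Model}

A sample is $h^z(t)=h(t)+z(t)$, where the $z(t)$ are independent circular complex Gaussians with mean $0$ and $\E|z(t)|^2=\sigma^2$. Our sample points will be almost surely distinct modulo $1$. The mean power of a sample at a uniform point is
\[
\mu:=\sum_{w\in S}|a_w|^2+\sigma^2 .
\]
One FFT of $p$ samples with base point $x$ and step $u$ yields, for all $\xi$ modulo $p$,
\begin{equation}\label{eq:Z}
Z_{x,u}[\xi]:=\frac1p\sum_{\ell=0}^{p-1}h^z(x+\ell u)\,e(-\ell\xi/p)
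=\sum_{w\in S}a_w\,e(wx)\,D(wu-\xi/p)+\zeta .
\end{equation}
Here $\zeta$ is complex Gaussian with variance $\sigma^2/p$, and $D(t)=\frac1p\sum_{\ell=0}^{p-1}e(\ell t)$. From $|D(t)|=|\sin\pi pt|/(p|\sin\pi t|)$ we get
\begin{equation}\label{eq:D}
|D(t)|\le\min\Big\{1,\frac1{2p\|t\|_\Z}\Big\},\qquad\text{and}\qquad |D(t)|\ge\frac2\pi\quad\text{if }\|t\|_\Z\le\frac1{2p}.
\end{equation}
We fix $\gamma=2^{-27}$. No constant in this paper is optimized.

\section{Tree Search Method}\label{sec:tree}

This section shows how to find one more frequency in a bin that is not yet exhausted.

\subsection{Description of Frequency Estimation}

For $0\le i\le2L$, the \emph{nodes} of level $i$ are the residue classes modulo $2^ip$ that meet $I$. The nodes of level $0$ are the \emph{bins}. Under inclusion, each bin is the root of a tree in which every node has at most two children. A node is \emph{true} if it meets $S$, and \emph{false} otherwise. From level $L$ on, each node contains exactly one element of $I$. We may thus identify the leaves with the elements of $I$, and the last $L+1$ nodes on the path to a leaf are all true or all false.

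A \emph{test} at level $i\ge1$ draws $x$ uniformly from $[0,1)$ and $u$ uniformly from the odd multiples of $1/(2^ip)$ in $(0,1)$, and computes $Z_{x,u}$. The class of an integer $v$ \emph{passes} if
\[
|Z_{x,u}[\xi]|\ge\tfrac18,\qquad\text{where }\xi=\lfloor pvu+\tfrac12\rfloor \bmod p .
\]
This does not depend on the representative $v$. We perform $50$ tests at each level, all independently. A node has \emph{label} $+1$ if it passes at least one test of its level, and $-1$ otherwise. Given the FFTs, any label can be read in $\mathcal{O}(1)$ operations. A label is \emph{wrong} if it is $-1$ on a true node or $+1$ on a false one.

Let $F$ be the set of leaves already found in bin $b$. The procedure $\textsc{Search}(b,F)$ is as follows.
\begin{quote}
Mark the root $b$ and the paths from it to $F$. The \emph{score} of an unmarked node is the sum of the labels on the unmarked part of its path from the root. Put the unmarked children of marked nodes in a queue. Repeatedly remove a node of highest score. If it is a leaf, return it; otherwise insert its children.
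\end{quote}
Scores are integers in $[-2L,2L]$, and the score of a child exceeds that of its parent by at most one. With one list per score and a pointer to the highest nonempty list, the cost is $\mathcal{O}((|F|+1)L)$ plus $\mathcal{O}(1)$ for each node removed.

\subsection{Analysis of the Tree Search Method}

The signal is fixed in this subsection, so labels on different levels are independent.

\begin{lemma}\label{lem:label}
Suppose $\mu\le\gamma p$. The label of a false node is wrong with probability at most $2^{-12}$. If $p$ is good, the same holds for a true node.
\end{lemma}

\begin{proof}
Consider one test of the class of $v$. Put $\theta=vu-\xi/p$, so that $\|\theta\|_\Z\le1/(2p)$. By \eqref{eq:Z},
\[
Z_{x,u}[\xi]=D(\theta)\psi(x)+R,
\]
where $\psi$ is the sum of the modes of $h$ in this class, and $R$ collects the other modes and the noise.

For $w$ outside the class, $t=(w-v)u$ is uniform modulo $1$ on the odd multiples of $2^{-j}$, for some $j\ge1$. By \eqref{eq:D}, $|D(\theta+t)|^2\le\phi(\|t\|_\Z)$, where $\phi(y)=\min\{1,(py)^{-2}\}$. Since $\phi$ is nonincreasing,
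\[
\E|D(\theta+t)|^2\le\frac{2}{2^{j-1}}\sum_{q\ge1}\phi(q2^{-j})\le4\int_0^\infty\phi=\frac8p .
\]
Orthogonality in $x$ now gives $\E|R|^2\le8\mu/p\le8\gamma$, and hence $\Prob(|R|\ge1/8)\le2^{-18}$.

For a false node $\psi=0$, so the label is wrong with probability at most $50\cdot2^{-18}<2^{-12}$. For a true node and good $p$, Lemma \ref{lem:small} and \eqref{eq:D} give $|D(\theta)\psi(x)|\ge1/4$ with probability at least $3/16$. The node then passes each test with probability at least $3/16-2^{-18}>1/6$, and $(5/6)^{50}<2^{-12}$.
\end{proof}

\begin{theorem}\label{thm:search}
Suppose $p$ is good and $\mu\le\gamma p$. There are random variables $W_b\ge0$ with $\E W_b=\mathcal{O}(k_b^3L)$ such that the following holds with probability at least $1-1/p$. For every bin $b$ and every $F\subsetneq S_b$, $\textsc{Search}(b,F)$ returns an element of $S_b\setminus F$ within $W_b$ operations.
\end{theorem}

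\begin{proof}
Fix a bin with $k=k_b\ge1$. Its tree has at most $2kL+1$ true nodes. Exactly $k-1$ of them are \emph{forks}, that is, have two true children.

For a false node $v$, let $\bar v$ be its last true ancestor, and let $P$ be the path from just below $\bar v$ down to $v$. Call $v$ \emph{tempting} if the label sum on $P$ is at least the label sum on some nonempty downward path $Q$ of true nodes that starts just below $\bar v$, the root, or a fork. This notion does not depend on $F$.

We claim that any false node $v$ removed by the search is tempting. Just before its removal, the queue holds one node on the path to each $w\in S_b\setminus F$, and the score of $v$ is at least the score of that node. If $\bar v$ is unmarked, choose $w\in S_b$ in $\bar v$. Then $w\notin F$, and its queue node lies strictly below $\bar v$, which was removed earlier. Subtracting the score of $\bar v$ from both scores proves the claim. If $\bar v$ is marked, the score of $v$ is the label sum on $P$. Choose any $w\in S_b\setminus F$. The last marked node on its path is the root or a fork, and the claim follows again.

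Suppose that $P$ and $Q$ have $t$ and $t'$ nodes. Correct labels would sum to $-t$ and $t'$. For the sum on $P$ to reach the sum on $Q$, at least $(t+t')/2$ labels must be wrong. At most two of these lie on any level, so at least $(t+t')/4$ of them lie on distinct levels. By Lemma \ref{lem:label} and a union bound over subsets of $P\cup Q$, this has probability at most
\[
2^{t+t'}\,(2^{-12})^{(t+t')/4}=4^{-t-t'} .
\]
There are at most $k(k+1)$ choices of $Q$ of each length, so
\[
\Prob(v\text{ is tempting})\le k(k+1)\sum_{t'\ge1}4^{-t-t'}\le k^2\,4^{-t}.
\]
At most $2^t$ nodes lie $t$ levels below a given true node. The expected number $\E T_b$ of tempting nodes in the bin is therefore at most $(2kL+1)k^2\sum_{t\ge1}2^{-t}=\mathcal{O}(k^3L)$. Every node removed is true or tempting, so we may take for $W_b$ a constant multiple of $kL+T_b$.

Finally, a false leaf has $t>L$, and $k^2\le np$. The probability that any false leaf in any nonempty bin is tempting is thus at most $n\cdot np\cdot4^{-L}\le1/p$. Outside this event the search returns a true unmarked leaf.
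\end{proof}

\section{Algorithm}\label{sec:alg}

It remains to choose $p$ and to decide when a bin is exhausted.

\subsection{Choice of $p$}

The following lemma is the only place where the randomness of the frequencies is used.

\begin{lemma}\label{lem:good}
Let $S$ be a uniformly random $s$-subset of $I$. If $n\ge s^2$ and $p\ge4s$, then $p$ is good with probability at least $1-9(s/p)^2$.
\end{lemma}

\begin{proof}
We may assume $p<n$. A quadruple violating (G1) is determined by $w_1$ and two other elements $w_2,w_3$ of $I$ in the same bin. There are at most $n(n/p)^2$ choices, and each quadruple lies in $S$ with probability at most $(s/n)^4$. So (G1) fails with probability at most $s^4/(np^2)\le(s/p)^2$.

A bin contains at most a fraction $2/p$ of $I$. Hence $\Prob(k_b=k)\le\binom sk(2/p)^k\le\lambda^k/k!$, where $\lambda=2s/p\le1/2$. It follows that $\E\sum_b(k_b!-1)\le p\sum_{k\ge2}\lambda^k\le2p\lambda^2$. By Markov's inequality, (G2) fails with probability at most $2\lambda^2=8(s/p)^2$.
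\end{proof}

\subsection{Stopping Test}

Let $m=2000L$ and draw $x_1,\dots,x_m$ independently and uniformly from $[0,1)$. For a bin $b$ and a set $F$ of its leaves, define
\[
y_b=\frac{\big(Z_{x_j,1/p}[b]\big)_{j\le m}}{\sqrt m},\qquad
\Phi_F=\frac{\big(e(wx_j)\big)_{j\le m,\,w\in F}}{\sqrt m},\qquad
\rho_b(F)=\min_c\|y_b-\Phi_Fc\|,
\]
with $\rho_b(\emptyset)=\|y_b\|$. The value $D((w-b)/p)$ is $1$ if $w\equiv b\pmod p$ and $0$ otherwise. So \eqref{eq:Z} becomes
\begin{equation}\label{eq:y}
y_b=\Phi_{S_b}\,(a_w)_{w\in S_b}+\zeta_b ,
\end{equation}
where $\zeta_b$ is independent of the $x_j$ and has independent complex Gaussian entries of variance $\sigma^2/(pm)$.

\begin{lemma}\label{lem:stop}
Suppose $p$ is good and $\mu\le\gamma p$. With probability at least $1-2/p$, every bin $b$ satisfies:
\begin{itemize}
\item[(a)] $\|\Phi_{S_b}c\|\ge\|c\|/12$ for all $c$;
\item[(b)] for $F\subseteq S_b$, we have $\rho_b(F)\le1/30$ if and only if $F=S_b$.
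\end{itemize}
\end{lemma}

\begin{proof}
Let $k=k_b\ge1$ and fix a unit vector $c\in\mathbb{C}^k$. By Lemma \ref{lem:small} and Hoeffding's inequality, $|\sum_wc_we(wx_j)|\ge1/2$ for at least $m/9$ indices $j$, except with probability $e^{-2m(1/6-1/9)^2}\le2^{-17L}$. In that case $\|\Phi_{S_b}c\|\ge1/6$.

By the volume bound, the unit sphere of $\mathbb{C}^k$ has a net of radius $1/(12\sqrt k)$ and size at most
\[
(1+24\sqrt k)^{2k}\le(625k)^k\le(2\,k!)^{12}\le(4p)^{12}\le2^{12L}.
\]
Here we used $2^k\le2\,k!$, $k^k\le(k!)^2$ and (G2). Except with probability $p\,2^{-5L}\le1/p$, the lower bound $1/6$ holds on the nets of all bins. Since $\Phi_{S_b}$ has operator norm at most $\sqrt k$, (a) follows.

A sum of $m$ independent exponential variables of mean $1$ exceeds $2m$ with probability at most $(2/e)^m$, by Markov's inequality applied to the exponential of half the sum. So, except with probability $p(2/e)^m\le1/p$, all bins satisfy $\|\zeta_b\|^2\le2\sigma^2/p\le2\gamma<30^{-2}$. Then $\rho_b(S_b)\le1/30$ by \eqref{eq:y}. If $F$ omits some $w\in S_b$, then (a) and $|a_w|\ge1$ give $\rho_b(F)\ge1/12-1/30>1/30$.
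\end{proof}

\subsection{Description of the Pseudocode}

Algorithm \ref{alg:main} runs in \emph{passes}, doubling $p$ and using fresh samples each time. In each bin it searches until the residual is small. It accepts the sets $F_b$ it has found if
\begin{itemize}
\item[(A1)] the mean $\hat\mu$ of $|h^z|^2$ over $pm$ independent uniform points is at most $\gamma p/2$;
\item[(A2)] $\sum_b|F_b|=s$, and the last $L$ labels on the path to each leaf found have positive sum;
\item[(A3)] for each nonempty $F_b$, the matrix $\Phi_{F_b}^*\Phi_{F_b}$ has an inverse with diagonal entries at most $144$.
\end{itemize}
These checks make the output reliable even when $p$ is too small or not good. The absolute constant $C_0$ is chosen in the proof of Theorem \ref{thm:main}.

\begin{algorithm}[H]
\caption{Sparse Fourier Recovery by Tree Search}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $s,N,d,a_{\min}$ and access to noisy samples of $f$
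\For{each power of two $p\ge2s$, in increasing order}
\State compute the FFTs of all tests, the vectors $y_b$, and $\hat\mu$ \label{line:sample}
\For{each bin $b$} \label{line:start}
\State $F_b\gets\emptyset$
\State \textbf{while} $\rho_b(F_b)>1/30$ \textbf{do} add $\textsc{Search}(b,F_b)$ to $F_b$
\EndFor
\State \textbf{if} (A1)--(A3) hold, \textbf{return} the $F_b$, mapped back to $\Z^d$, with their least-squares coefficients \label{line:end}
\EndFor
\Statex A pass is abandoned if a search empties its queue without reaching a leaf, or once lines \ref{line:start}--\ref{line:end} have used $C_0pL$ operations.
\end{algorithmic}
\end{algorithm}

Line \ref{line:sample} performs $\Theta(L)$ FFTs of length $p$. Every pass therefore uses $\Theta(pL)$ samples and $\Theta(pL\log p)$ operations.

\subsection{Correctness and Average-Case Complexity}

We can now prove the main theorem. For $s=1$, read $\log s$ as $1$.

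\begin{theorem}\label{thm:main}
Let $f$ have $s$ modes in $[-N/2,N/2)^d\cap\Z^d$, with $N>5s$, and let its samples carry i.i.d.\ complex Gaussian noise of variance $\sigma^2$. Algorithm \ref{alg:main} halts almost surely. With probability at least $1-N^{-d}$, it returns $s$ pairs $(\hat{\vect{w}},\hat a)$ such that
\begin{itemize}
\item[(i)] the $\hat{\vect{w}}$ are exactly the frequencies $\vect{w}_1,\dots,\vect{w}_s$, and
\item[(ii)] $|\hat a-a_j|\le\sigma/\sqrt s$ whenever $\hat{\vect{w}}=\vect{w}_j$.
\end{itemize}
Suppose further that $\sigma^2\le Ks$, and that $d\ge2$ or, more generally, $N^d\ge s^2$. Then the expected runtime and number of samples over random signals are
\[
\Theta(sd\log s\log N)\qquad\text{and}\qquad\Theta(sd\log N),
\]
with constants depending only on $K$.
\end{theorem}

\begin{proof}
\emph{A wrong answer is rarely accepted.} Fix the signal and a pass. Suppose first that $\mu>\gamma p$, and let $Y=|h^z(x)|^2$ with $x$ uniform. Then $\E Y=\mu$. Since $|h|^2\le s\sum|a_w|^2$,
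\[
\E Y^2=\E|h|^4+4\sigma^2\E|h|^2+2\sigma^4\le2s\mu^2 .
\]
The bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\E e^{-\tau Y}\le\exp(-\tau\mu+\tau^2s\mu^2)$ for $\tau>0$. Taking $\tau=1/(4s\mu)$ in Markov's inequality, we see that (A1) holds with probability at most
\[
\Prob(\hat\mu\le\mu/2)\le e^{-pm/(16s)}\le2^{-4L}.
\]

Now suppose that $\mu\le\gamma p$. By Lemma \ref{lem:label}, the probability that some false leaf has at least $L/2$ wrong labels among its last $L$ is at most
\begin{equation}\label{eq:tail}
n\,2^L\,(2^{-12})^{L/2}\le2^{-4L}.
\end{equation}
Outside this event, (A2) forces $F_b=S_b$ for all $b$. By \eqref{eq:y}, the coefficient errors in bin $b$ are then the entries of $(\Phi_{S_b}^*\Phi_{S_b})^{-1}\Phi_{S_b}^*\zeta_b$. Condition on any $x_1,\dots,x_m$ for which the sets $S_b$ satisfy (A3). Each entry is a centered circular Gaussian of variance at most $144\sigma^2/(pm)$. Some entry thus exceeds $\sigma/\sqrt s$ in modulus with probability at most $s\,e^{-pm/(144s)}\le2^{-4L}$.

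In either case, the pass accepts an answer violating (i) or (ii) with probability at most $2(np)^{-4}$. The sum over all passes is less than $1/n=N^{-d}$.

\emph{A good pass usually accepts.} Suppose $p$ is good and $p\ge200\mu/\gamma$. By Markov's inequality, (A1) fails with probability at most $1/100$. The bound \eqref{eq:tail} now applies to true leaves as well. Combine it with Theorem \ref{thm:search} and Lemma \ref{lem:stop}, ignoring the limit on operations for the moment. Except with probability $4/p$, each bin ends with $F_b=S_b$ after exactly $k_b$ searches, and (A2) and (A3) hold.

A least-squares problem with $m$ rows and at most $k$ columns costs $\mathcal{O}((k+1)^3L)$ operations, including the inverse in (A3). On the event just described, lines \ref{line:start}--\ref{line:end} therefore cost at most
\[
\sum_b\Big(k_bW_b+\mathcal{O}\big((k_b+1)^4L\big)\Big).
\]
Since $(k+1)^4=\mathcal{O}(k!)$, this sum has expectation $\mathcal{O}(pL)$ by (G2). Choose $C_0$ so that it exceeds $C_0pL$ with probability at most $1/100$. Then
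\begin{equation}\label{eq:accept}
\Prob(\text{the pass does not accept})\le\frac2{100}+\frac4p\le\frac1{32}.
\end{equation}
Every $p\ge n$ is good, and the passes are independent given the signal. Hence the algorithm halts almost surely.

\emph{Average cost.} For a random signal, $\mu=s+\sigma^2\le(1+K)s$. Let $p_0=\Theta(s)$ be the least power of two that is at least $200\mu/\gamma$, and let $p_i=2^ip_0$. The passes up to $p_0$ have $L=\Theta(d\log N)$, and their costs sum geometrically to the claimed bounds. The pass with $p=p_i$ costs $\mathcal{O}(2^i(i+1)^2)$ times these bounds. The value $p_{4j}$ is reached only if the $j$ passes $p_{3j},\dots,p_{4j-1}$ all fail to accept. By Lemma \ref{lem:good} and \eqref{eq:accept}, this has probability at most
\[
\sum_{i\ge3j}9\cdot4^{-i}+32^{-j}=\mathcal{O}(32^{-j}).
\]
Since $\sum_j16^j(j+1)^2\,32^{-j}$ converges, the upper bounds follow. The first pass alone gives the matching lower bounds.
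\end{proof}

\begin{remark}
The noise hypothesis of \cite[Theorem 2]{CCW19} is $s>C(\beta(\beta+1)c_{\min}\sigma)^2$, where $\beta>1$ is the ratio between successive scales and $C$ and $c_{\min}$ are constants for the random class. It implies $\sigma^2\le Ks$ with $K=1/(4Cc_{\min}^2)$. The other hypothesis there, that the frequencies avoid a ``worst case scenario'', is not needed.
\end{remark}

\section{Conclusion}\label{sec:con}

We have proved the recovery and complexity guarantees of \cite{CCW19} in every dimension $d\ge2$, over the whole range $\sigma^2=\mathcal{O}(s)$ and with an explicit failure probability. The argument rests on two properties of a random support: its bins are small and they contain few repeated differences. These make each label reliable up to a small constant error and each least-squares problem well conditioned, and a geometric series then bounds the cost of the search. Two questions are left open: whether the method reaches the same complexity when $d=1$ and $N<s^2$, and whether it can keep the same runtime using only numbers of $\mathcal{O}(\log(dN))$ bits.

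\end{document}
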